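\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\ME}{\mathsf{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[The integral equation of drift estimation]{The integral equation of maximum likelihood drift estimation: a solvability criterion\\ and the cost of sampling}
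\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model $X_t=\theta t+B_t$, $t\in[0,T]$, with a Gaussian noise $B$ having stationary increments, the weight of the maximum likelihood estimator solves a convolution equation of the first kind. We determine when this equation has a square integrable solution, assuming only that the noise contains no random linear trend. There is a critical horizon $T_*\in[0,\infty]$ such that a solution exists for almost every $T<T_*$ and fails to exist for almost every $T>T_*$. It is the horizon beyond which a change of slope can be detected without error, and it is characterized by the convergence of $\int d\lambda/((1+\lambda^2)f(\lambda))$ for a spectral density $f$. Exceptional values of $T$ do occur. For a noise with local Hurst index $H$ we also prove that, for almost every $T$, sampling with a small step $\Delta$ loses as much information as shortening the record by $c_H\Delta$, with an explicit constant $c_H$.
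\end{abstract}

\maketitle

\section{Introduction}

Consider the estimation of $\theta\in\R$ in the model
\begin{equation}\label{eq:model}
X_t=\theta t+B_t,\qquad t\in[0,T],
\end{equation}
where $B$ is a centered, mean-square continuous Gaussian process with stationary increments and $B_0=0$. Let $K$ be the second distributional derivative of $\frac12\ME B_t^2$. For locally integrable $K$, \citet{MRS17} showed that the maximum likelihood estimator equals $\hat\theta_T=\int_0^Th_T\,dX\big/\int_0^Th_T\,dt$, provided that the equation
\begin{equation}\label{eq:main}
\int_0^TK(t-s)\,h_T(s)\,ds=1,\qquad 0<t<T,
\end{equation}
has a solution $h_T\in L_2[0,T]$. Solvability is their key hypothesis. They also showed that the estimator $\hat\theta^{(N)}$ based on $N$ discrete observations is no more accurate than $\hat\theta_T$. This leaves two questions: for which noises is \eqref{eq:main} solvable, and how much is lost by sampling?

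Equation \eqref{eq:main} goes back to \citet{Gre50}; see \citet{DPZ19} for its history and for explicit solutions. The inversion methods of \citet{Kre55} and \citet{Sak96} take the solvability of this equation, or of a pair of such equations, as an input. Existence is known for fractional Brownian motion \citep{NVV99} and for mixed fractional Brownian motion \citep{CCK16}. Kernels with regular power-type symbols can be treated by Wiener--Hopf factorization \citep{Esk81}. For the sum of two independent fractional Brownian motions with indices $H_1<H_2$, an $L_2$-solution was obtained by \citet{MRS18} when $H_1\in(\frac12,\frac34]$, and the same restriction appears in \citet{MRY26}. A different construction for that model is given in \citet{Mis16} and \citet{MV15}. We know of no criterion for general kernels. Note that for integrable $K$ the operator in \eqref{eq:main} is compact, and that equivalence of the measures only places the constant in the range of its square root.

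Our main result, Theorem~\ref{th:main}, is such a criterion. Let $T_*$ be the supremum of those $T$ for which, for every $s\in(0,T)$, the processes $B_t$ and $(t-s)_++B_t$ have equivalent laws on $[0,T]$. Suppose only that $\ME B_T^2=o(T^2)$ as $T\to\infty$. Then \eqref{eq:main} is solvable in $L_2$ for almost every $T<T_*$ and unsolvable for almost every $T>T_*$. Moreover, $T_*$ is the supremum of those $T$ for which the law of $B$ on $[0,T]$ can be generated by a spectral density $f$ with
\begin{equation}\label{eq:kolm}
\int_\R\frac{d\lambda}{(1+\lambda^2)f(\lambda)}<\infty .
\end{equation}
This resembles Kolmogorov's minimality condition for stationary sequences. Under a weak monotonicity condition on $f$ we obtain a criterion for solvability at every $T$. It covers all mixtures of fractional Brownian motions. In general the words ``almost every'' cannot be removed.

As for sampling, the loss is of order $N^{-2}$ for the Brownian-type errors of \citet{SY66}. For fractional Brownian motion the discrete estimator was studied by \citet{HNXZ11}. The leading term of its variance follows from \citet{Ade74}, and a relative correction $O(1/N)$ was observed numerically by \citet{Gre13}. Theorem~\ref{th:sampling} applies to every noise whose spectral density is asymptotic to $c|\lambda|^{1-2H}$ at infinity. It states that for almost every $T$ and the step $\Delta=T/N$,
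\[
\var\hat\theta^{(N)}=\var\hat\theta_{T-c_H\Delta}+o(\Delta).
\]
The constant $c_H$ is explicit and vanishes only for $H=\frac12$. This is an analogue, for regression, of the boundary correction of \citet{Sie79} for random walks.

Both theorems start from the observation of \citet{MRS17} that $T\mapsto\hat\theta_T$ has independent increments. Together with stationarity, the same orthogonality bounds the effect of a small translation of $h_T$ by an increment of the Fisher information. The information is monotone, hence differentiable almost everywhere, and this replaces regularity assumptions on $K$. Translation arguments of this type are familiar in elliptic regularity theory; see \citet{Sav98}.

Section~\ref{sec:cont} treats continuous observations and the solvability of \eqref{eq:main}. Section~\ref{sec:discr} compares the discrete estimator with the continuous one.

\section{Estimation by continuous observations}\label{sec:cont}

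\subsection{Information and the weight of the estimator}

Write $\hat\varphi(z)=\int e^{izt}\varphi(t)\,dt$ and $\tau_s\varphi=\varphi(\cdot-s)$. The spectral measure $\mu$ of the noise is even, satisfies $\int(1+\lambda^2)^{-1}d\mu<\infty$, and is determined by $\ME|\int\varphi\,dB|^2=\int|\hat\varphi|^2d\mu$ for $\varphi\in C_c^\infty(\R)$. The kernel $K$ is its Fourier transform. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the complex space $L_2(\mu)$.

\begin{assumption}\label{as:atom}
$\mu(\{0\})=0$; equivalently, $\ME B_T^2=o(T^2)$ as $T\to\infty$.
\end{assumption}

This assumption is in force throughout. If it fails, then $B$ contains an independent random linear trend and no estimator of $\theta$ is consistent.

By stationarity we may replace $(0,T)$ with $\Omega_T=(-T/2,T/2)$, and we do so in this section, except in the examples. Let $\cD_T=\{\hat\varphi:\varphi\in C_c^\infty(\Omega_T)\}$, and let $\cH_T$ be its closure in $L_2(\mu)$. By dominated convergence, $\cH_T$ contains the transform of every function of bounded variation supported in $\overline\Omega_T$.

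An \emph{$L_2$-solution} of \eqref{eq:main} is a function $h\in L_2(\Omega_T)$ such that $\hat h\in L_2(\mu)$ and $K*h=1$ on $\Omega_T$ in the sense of distributions. The last condition reads
\begin{equation}\label{eq:weak}
\langle F,\hat h\rangle=F(0),\qquad F\in\cD_T .
\end{equation}
If $K$ is locally integrable, then $\hat h\in L_2(\mu)$ is automatic by Young's inequality, so this is the usual notion of solution.

For $z\in\mathbb C$, let $k_T(z)\le\infty$ be the least constant such that $|F(z)|^2\le k_T(z)\|F\|^2$ on $\cD_T$. Put
\[
I(T)=k_T(0),\qquad J(T)=\int_\R\frac{k_T(\lambda)}{1+\lambda^2}\,d\lambda,\qquad T_0=\sup\{T:I(T)<\infty\},
\]
with $\sup\emptyset=0$. The quantities $k_T(z)$, $I(T)$ and $J(T)$ are nondecreasing in $T$.

By the Cameron--Martin theorem, the laws in \eqref{eq:model} are equivalent if and only if $I(T)<\infty$. In that case there is a unique $\eta_T\in\cH_T$ with $\langle F,\eta_T\rangle=F(0)$ on $\cD_T$. It is real and even, and $\|\eta_T\|^2=I(T)$. The error $\hat\theta_T-\theta$ is the Gaussian variable that corresponds to $\eta_T/I(T)$, so $\var\hat\theta_T=1/I(T)$. The question is whether $\eta_T$ is the transform of a square integrable function.

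The first lemma is a form of Krein's classical alternative; cf.\ \citet{DM76}.

\begin{lemma}\label{lem:entire}
If $I(T)<\infty$, then $k_T$ is locally bounded on $\mathbb C$.
\end{lemma}

\begin{proof}
If $F\in\cD_T$, then $\lambda F(\lambda)\in\cD_T$, so $\int F\lambda\eta_T\,d\mu=0$. For nonreal $z$ put
\[
C_F(z)=\int\frac{F(\lambda)\lambda\eta_T(\lambda)}{\lambda-z}\,d\mu(\lambda),
\qquad\text{so that}\qquad |C_F(z)|\le\frac{|z|}{|\im z|}\,\|\eta_T\|\,\|F\|.
\]
Fix $G\in\cD_T$, real on $\R$, with $G(0)=1$. As a function of $\lambda$, the quotient $(F(\lambda)G(z)-G(\lambda)F(z))/(\lambda-z)$ lies in $\cD_T$. Hence $F(z)C_G(z)=G(z)C_F(z)$.

Since $\int G\eta_T\,d\mu=1$ and $\mu(\{0\})=0$, the finite real measure $G\lambda\eta_T\,d\mu$ is nonzero. Its Cauchy transform $C_G$ is therefore a nonzero function of bounded type in each half-plane, and $\log|C_G|$ is locally integrable in the plane. Thus $\log|F|\le\log\|F\|+u$, where $u$ is locally integrable and does not depend on $F$. Since $\log|F|$ is subharmonic, averaging over discs of radius one completes the proof.
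\end{proof}

Whenever $I(T)<\infty$, we regard $\cH_T$ as a Hilbert space of entire functions. Norm convergence in it implies locally uniform convergence. The next lemma is the basis of both main results.

\begin{lemma}\label{lem:shift}
Let $0<\eps<T$ and $I(T+\eps)<\infty$. Then $\sin(\eps z/2)\,\eta_T(z)$ belongs to $\cH_{T+\eps}\ominus\cH_{T-\eps}$, and its squared norm is at most $I(T+\eps)-I(T)$. Consequently, for $\lambda\in\R$,
\begin{equation}\label{eq:shift}
\sin^2(\eps\lambda/2)\,\eta_T(\lambda)^2\le\bigl(I(T+\eps)-I(T)\bigr)\bigl(k_{T+\eps}(\lambda)-k_{T-\eps}(\lambda)\bigr).
\end{equation}
Moreover, $I'(T)>0$ for almost every $T<T_0$.
\end{lemma}

\begin{proof}
We have $\cH_{T-\eps}\subset e^{\pm i\eps z/2}\cH_T\subset\cH_{T+\eps}$, and $e^{\pm i\eps z/2}\eta_T$ represents evaluation at zero on the middle space. So each of these two functions is an orthogonal projection of $\eta_{T+\eps}$, at squared distance $I(T+\eps)-I(T)$ from it. Both have the projection $\eta_{T-\eps}$ onto $\cH_{T-\eps}$. Subtracting one from the other gives the first claim. Evaluation at $\lambda$ has squared norm $k_{T+\eps}(\lambda)-k_{T-\eps}(\lambda)$ on $\cH_{T+\eps}\ominus\cH_{T-\eps}$, which gives \eqref{eq:shift}.

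At almost every $T<T_0$, all the functions $T\mapsto k_T(\lambda)$ with rational $\lambda$ are differentiable. If $I'(T)=0$ at such a point, then dividing \eqref{eq:shift} by $\eps^2$ shows that $\eta_T$ vanishes at all nonzero rationals. This contradicts $\eta_T(0)=I(T)>0$.
\end{proof}

Now we relate $J$ to changes of slope. For $\varphi\in C_c^\infty(\Omega_T)$ put $\Phi(s)=\int_s^\infty\varphi(t)\,dt$. Let $d_T(s)\le\infty$ be the least constant such that $|\Phi(s)|^2\le d_T(s)\|\hat\varphi\|^2$ for all such $\varphi$. By the Cameron--Martin theorem, the horizon defined in the introduction is
\[
T_*=\sup\{T: d_T(s)<\infty\text{ for all }s\in\Omega_T\}.
\]

\begin{lemma}\label{lem:J}
\begin{enumerate}[(i)]
\item If $T<T_*$, then $d_T$ is bounded and $J(T)<\infty$. If $J(T)<\infty$, then $I(T)<\infty$ and $T\le T_*$. In particular, $T_*\le T_0$.
\item If $I(T)<\infty$ and $\int k_T(x+i)(1+x^2)^{-1}dx<\infty$, then $J(T)<\infty$.
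\item If $J(T)<\infty$ and $F\in\cH_T$, then $F/(\lambda+i)\in L_2(\R)$, and $F$ is the transform of a distribution supported in $\overline\Omega_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $C_c^\infty(\Omega_T)$ the three quadratic forms
\[
\int\frac{|\hat\varphi(x)|^2}{1+x^2}\,dx,\qquad \int\frac{|\hat\varphi(x+i)|^2}{1+x^2}\,dx,\qquad |\hat\varphi(0)|^2+\int_{\Omega_T}|\Phi(s)|^2ds
\]
are equivalent. Indeed, each is equivalent to the squared norm of the functional $\psi\mapsto\int\varphi\psi$ on the Sobolev space $W_2^1(\Omega_T)$. For the second form, note that multiplication by $e^{-t}$ is an isomorphism of this space. For the third, integrate by parts.

The first form is at most $J(T)\|\hat\varphi\|^2$. So $J(T)<\infty$ implies $I(T)<\infty$, and it also implies (iii) by passage to the limit from $\cD_T$.

Let $I(T)<\infty$. Orthonormalize in $L_2(\mu)$ the transforms of a sequence that is dense in $C_c^\infty(\Omega_T)$, and sum the three forms over the resulting basis. This shows that
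\[
J(T),\qquad \int\frac{k_T(x+i)}{1+x^2}\,dx,\qquad \int_{\Omega_T}d_T(s)\,ds
\]
are finite or infinite together, which proves (ii).

For $T<S$ we have $I(T)\le d_S(-T/2)$. By translation, $d_T(s)\le d_S(s')$ whenever $|s-s'|\le(S-T)/2$. Hence $d_T$ is bounded as soon as $d_S$ is finite on a dense subset of $\Omega_S$. This gives the remaining claims in (i).
\end{proof}

\subsection{Solvability of the integral equation}

For the necessity part of the criterion we need a second function besides $\eta_T$. Let $T<T_0$, and for $F\in\cH_T$ put
\[
RF(z)=\frac{F(z)-F(0)}{z},\qquad \ell(F)=\int\frac{F(\lambda)-F(-\lambda)}{2\lambda}\,d\mu(\lambda).
\]
The functional $\ell$ is bounded, by Lemma~\ref{lem:entire} on $[-1,1]$ and by the Cauchy--Schwarz inequality elsewhere. Write $\ell(F)=\langle F,\zeta_T\rangle$, where $\zeta_T\in\cH_T$ is real and odd, and set
\[
A_T(z)=1-z\zeta_T(z),\qquad M(T)=\|\zeta_T\|^2 .
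\]
The function $M$ is nondecreasing. The following identities are standard in the theory of \citet{dB68}; we include the short proof.

\begin{lemma}\label{lem:R}
For $T<T_0$, the operator $R$ is compact on $\cH_T$, and
\begin{equation}\label{eq:rank2}
(R-R^*)F=\ell(F)\,\eta_T-F(0)\,\zeta_T .
\end{equation}
The reproducing kernel of $\cH_T$ is
\begin{equation}\label{eq:kernel}
e_w(z)=\frac{z\eta_T(z)A_T(\bar w)-A_T(z)\,\bar w\eta_T(\bar w)}{z-\bar w}.
\end{equation}
\end{lemma}

\begin{proof}
If $F=\hat\varphi\in\cD_T$, then $RF=i\hat\psi$, where $\psi=\Phi-\hat\varphi(0)\ind_{(-\infty,0)}$ has bounded variation and support in $\Omega_T$. So $RF\in\cH_T$. The restriction of $RF$ to $[-L,L]$ depends compactly on $F$, by Lemma~\ref{lem:entire} and Montel's theorem. The rest has norm at most
\[
\frac{\|F\|}{L}+|F(0)|\Bigl(\int_{|\lambda|>L}\lambda^{-2}d\mu\Bigr)^{1/2}.
\]
Hence $R$ is a compact operator on $\cH_T$. Since $\mu$ is even,
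\[
\langle RF,G\rangle-\langle F,RG\rangle=\int\frac{F\,\overline{G(0)}-F(0)\,\overline G}{\lambda}\,d\mu=\ell(F)\overline{G(0)}-F(0)\overline{\ell(G)},
\]
which is \eqref{eq:rank2}. For $w\ne0$ we have $R^*e_w=(e_w-\eta_T)/\bar w$, $\ell(e_w)=\zeta_T(\bar w)$ and $e_w(0)=\eta_T(\bar w)$. Substituting $F=e_w$ in \eqref{eq:rank2} and solving for $e_w(z)$ gives \eqref{eq:kernel}. The case $w=0$ is immediate.
\end{proof}

The next lemma bounds $A_T$ by the weights for two neighbouring horizons.

\begin{lemma}\label{lem:A}
Let $T<S<T_0$ and $\delta(T,S)^2=(I(S)-I(T))(M(S)-M(T))$. If $6\,\delta(T,S)|z|\le1$, then
\[
\bigl(I(S)-I(T)\bigr)\,|A_T(z)|\le3\bigl(|\eta_T(z)|+|\eta_S(z)|\bigr).
\]
\end{lemma}

\begin{proof}
Let $R_0$ be the compression of $R$ to $\mathcal N=\cH_S\ominus\cH_T$. Put $v=\eta_S-\eta_T$ and $v_1=\zeta_S-\zeta_T$. On $\mathcal N$ these vectors represent evaluation at zero and $\ell$, respectively, and $\delta:=\delta(T,S)=\|v\|\,\|v_1\|$. By \eqref{eq:rank2}, $R_0-R_0^*=\langle\cdot,v_1\rangle v-\langle\cdot,v\rangle v_1$.

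We check that $R_0$ has no nonzero eigenvalue. For $w\ne0$, the equation $F=wRF$ gives $(z-w)F(z)=-wF(0)$ identically, so $F=0$. Thus $1-wR$ is injective on $\cH_S$ and, by compactness, invertible on $\cH_T$. If $V\in\mathcal N$ and $V=wR_0V$, then $(1-wR)V\in\cH_T$. Hence $V\in\cH_T$, and $V=0$.

If a compact operator with spectrum $\{0\}$ has a Hilbert--Schmidt imaginary part, then its real part has the same Hilbert--Schmidt norm \citep[Ch.~I, \S10]{GK70}. Therefore $\|R_0\|\le2\delta$.

For $V\in\mathcal N$, the projection of $RV$ onto $\cH_T$ is $\ell(V)\eta_T-V(0)\zeta_T$, by \eqref{eq:rank2} and the invariance of $\cH_T$ under $R$. Since $V(z)=V(0)+z\,(RV)(z)$, we get
\[
V(z)-z\,(R_0V)(z)=V(0)A_T(z)+z\,\ell(V)\,\eta_T(z).
\]
Fix $z$ as in the statement and take $V=(1-zR_0)^{-1}v$. The left side becomes $\eta_S(z)-\eta_T(z)$. As $\|zR_0\|\le\frac13$, we have $\|V-v\|\le\frac12\|v\|$. Thus $|V(0)|\ge\frac12\|v\|^2=\frac12(I(S)-I(T))$ and $|z\,\ell(V)|\le\frac32\delta|z|\le\frac14$. The claim follows.
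\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:atom} hold.
\begin{enumerate}[(i)]
\item For almost every $T<T_*$, equation \eqref{eq:main} has a unique $L_2$-solution. Outside a single null set of $T<T_*$, it is also solvable in $L_2$ with any right-hand side $g$ that is a primitive of a function of bounded variation.
\item For almost every $T>T_*$, equation \eqref{eq:main} has no $L_2$-solution.
\item $T_*$ is the supremum of those $T$ for which $B$ has the same law on $[0,T]$ as a centered Gaussian process with stationary increments whose spectral measure has a density satisfying \eqref{eq:kolm}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Existence.} Let $T<T_*$ be a point where the finite monotone functions $I$ and $J$ are differentiable. Divide \eqref{eq:shift} by $\eps^2(1+\lambda^2)$, integrate, and let $\eps\to0$. Fatou's lemma gives
\begin{equation}\label{eq:IJ}
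\int_\R\frac{\lambda^2}{1+\lambda^2}\,\eta_T(\lambda)^2\,d\lambda\le8\,I'(T)J'(T).
\end{equation}
So $\eta_T\in L_2(\R)$. By Lemma~\ref{lem:J}(iii), $\eta_T=\hat h_T$ with $h_T\in L_2(\Omega_T)$, and \eqref{eq:weak} holds.

\emph{Step 2. Identification of solutions.} By separability, $\cH_T=\bigcap_{S>T}\cH_S$ for all but countably many $T$. Take such a $T\ne T_0$, and let $h$ be an $L_2$-solution. By \eqref{eq:weak}, $I(T)<\infty$, so $T<T_0$. For every $S>T$, the transforms of the mollifications of $h$ eventually lie in $\cD_S$. They converge to $\hat h$ both in $L_2(\mu)$ and pointwise on $\mathbb C$. Hence $\hat h\in\cH_T$, and $\hat h=\eta_T$ as entire functions. This proves uniqueness. It also shows that $T$ belongs to the set
\[
\cT=\{T<T_0:\nu(T)<\infty\},\qquad \nu(T)=\int_\R|\eta_T(x+i)|^2dx .
\]
The function $(T,x)\mapsto\eta_T(x+i)$ is measurable, being left-continuous in $T$ and continuous in $x$.

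\emph{Step 3. Necessity.} We claim that for almost every $T\in\cT$,
\begin{equation}\label{eq:Afinite}
\int_\R\frac{|A_T(x+i)|^2}{1+x^2}\,dx<\infty .
\end{equation}
Let $\cT_n=\{T\in\cT:T\le n,\ \nu(T)\le n\}$. Almost every $T\in\cT_n$ is a density point of $\cT_n$ at which $I$ and $M$ are differentiable and $I'(T)>0$. For such a $T$ there is an integer $m$ such that, for $0<\eps\le1/m$, we have $T+\eps<T_0$ and
\[
I(T+\eps)-I(T)\ge\frac\eps m,\qquad \delta(T,T+\eps)\le m\eps,\qquad \bigl|\cT_n\cap(T+\tfrac\eps2,T+\eps)\bigr|\ge\frac\eps4 .
\]
Let $z=x+i$ and $\eps_x=1/(6m|z|)$. For $S\in(T+\eps_x/2,T+\eps_x)$, Lemma~\ref{lem:A} gives $|A_T(z)/z|\le36m^2(|\eta_T(z)|+|\eta_S(z)|)$. Squaring and averaging over those $S$ that lie in $\cT_n$, we obtain
\[
\frac{|A_T(z)|^2}{1+x^2}\le C_m\Bigl(|\eta_T(z)|^2+\frac1{\eps_x}\int_{\cT_n\cap(T,T+\eps_x)}|\eta_S(z)|^2\,dS\Bigr).
\]
The first term is integrable in $x$. By Fubini's theorem, the integral of the second term over all $x$ and all $T$ is at most $\int_{\cT_n}\nu(S)\,dS\le n^2$. So for almost every $T$ it is integrable in $x$, simultaneously for all $m$ and $n$. This proves \eqref{eq:Afinite}.

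By \eqref{eq:kernel}, $k_T(z)\le|A_T(z)|\,|z\eta_T(z)|$ for $z=x+i$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:J}(ii) now give $J(T)<\infty$, and hence $T\le T_*$, for almost every $T\in\cT$. Together with Step~2, this proves (ii).

We also conclude from Step~1, \eqref{eq:Afinite} and Lemma~\ref{lem:J}(iii) that
\begin{equation}\label{eq:both}
\eta_T,\zeta_T\in L_2(\R)\qquad\text{for almost every }T<T_* .
\end{equation}
Here we use that the transform of a compactly supported distribution is square integrable on $\R$ if it is so on $\R+i$.

\emph{Step 4. Other right-hand sides.} Let $T<T_*$ satisfy \eqref{eq:both}; we may assume that $g$ is real. Since $I(T)<\infty$ and $d_T$ is bounded, integration by parts shows that $\hat\psi\mapsto\int\psi g'$ is bounded on $\cD_T$. Let $Y\in\cH_T$ represent this functional. By mollification, the representation also holds for the function $\psi$ with $\hat\psi=-iR\hat\varphi$ from the proof of Lemma~\ref{lem:R}. Therefore
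\[
\int\varphi g=g(0)\hat\varphi(0)+\int\psi g'=\langle\hat\varphi,\ g(0)\eta_T+iR^*Y\rangle,\qquad\varphi\in C_c^\infty(\Omega_T).
\]
By \eqref{eq:rank2}, $R^*Y$ is a linear combination of $RY$, $\eta_T$ and $\zeta_T$. All three lie in $L_2(\R)$, the first by Lemma~\ref{lem:J}(iii). Thus $g(0)\eta_T+iR^*Y=\hat h$ for some $h\in L_2(\Omega_T)$, and $K*h=g$ on $\Omega_T$. This completes the proof of (i).

\emph{Step 5. The spectral criterion.} Suppose that $\|F\|^2=\int|F|^2f\,d\lambda$ on $\cD_T$, where $f$ satisfies \eqref{eq:kolm}. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
|\Phi(s)|\le C\int\frac{|\hat\varphi(\lambda)|}{1+|\lambda|}\,d\lambda\le C'\Bigl(\int|\hat\varphi|^2f\,d\lambda\Bigr)^{1/2},
\end{equation}
so $T\le T_*$.

Conversely, let $T<T_*$ satisfy \eqref{eq:both}, and put $E(z)=A_T(z)-iz\eta_T(z)$. By \eqref{eq:kernel}, $|E(z)|^2-|E(\bar z)|^2=4k_T(z)\im z>0$ in the upper half-plane. For such an $E$, the kernel \eqref{eq:kernel} divided by $\pi$ is the reproducing kernel of a Hilbert space of entire functions with squared norm $\int|F/E|^2d\lambda$ \citep[Theorems 19 and 21]{dB68}. A kernel determines its space, so
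\[
\|F\|^2=\int|F|^2f\,d\lambda\quad\text{on }\cH_T,\qquad f(\lambda)=\frac1{\pi\bigl(A_T(\lambda)^2+\lambda^2\eta_T(\lambda)^2\bigr)} .
\]
The function $f$ is even and locally integrable. The identity $1/\lambda=\zeta_T+A_T/\lambda$ shows that $\int_{|\lambda|>1}\lambda^{-2}f\,d\lambda<\infty$. So $f$ is the spectral density of a process with stationary increments that has the same law as $B$ on $[0,T]$. By \eqref{eq:both}, $f$ satisfies \eqref{eq:kolm}.
\end{proof}

To express the criterion through the given measure $\mu$, we need to discard low frequencies.

\begin{lemma}\label{lem:compact}
Let $\mu_1$ be a spectral measure that satisfies Assumption~\ref{as:atom} and has finite information on $\Omega_T$. Suppose that, outside a bounded interval, $\mu$ has a density with respect to $\mu_1$ that tends to $1$ at infinity. Suppose also that the support of $\mu$ has a finite accumulation point. Then the norms of $L_2(\mu)$ and $L_2(\mu_1)$ are equivalent on $\cD_T$, and the inner products differ by a compact form on $\cH_T$.
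\end{lemma}

\begin{proof}
Work in the closure of $\cD_T$ in $L_2(\mu_1)$. The contribution of $[-L,L]$ to the difference is compact, by Lemma~\ref{lem:entire} and Montel's theorem. The norm of the remainder tends to zero as $L\to\infty$. An entire function with zero norm in $L_2(\mu)$ vanishes identically, so the Fredholm alternative gives the equivalence.
\end{proof}

\begin{corollary}\label{cor:spectral}
Let $f$ be the density of the absolutely continuous part of $\mu$, and consider the condition
\begin{equation}\label{eq:tail}
\int_L^\infty\frac{d\lambda}{\lambda^2f(\lambda)}<\infty\quad\text{for some }L>0 .
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{eq:tail} holds, then $T_*=\infty$.
\item Let $\mu=f\,d\lambda$, and let $\lambda^{-p}f(\lambda)$ be nonincreasing on $(0,\infty)$ for some $p\ge0$. Then \eqref{eq:main} has an $L_2$-solution for every $T>0$ if and only if \eqref{eq:tail} holds. If \eqref{eq:tail} fails, then $T_*=0$.
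\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:CS}, the measure $\mu_1=\mu+\ind_{[-L,L]}\,d\lambda$ has an infinite critical horizon. Lemma~\ref{lem:compact} transfers this to $\mu$.

(ii) If $c>1$ and $F\in\cD_{cT}$, then $F(\cdot/c)\in\cD_T$ and $\|F(\cdot/c)\|^2\le c^{1+p}\|F\|^2$. Hence $k_{cT}(\lambda)\le c^{1+p}k_T(c\lambda)$, and so
\[
I(cT)\le c^{1+p}I(T),\qquad J(cT)\le c^{2+p}J(T).
\]
Under \eqref{eq:tail}, both functions are therefore finite and locally Lipschitz. The proof of \eqref{eq:IJ} then applies at every $T$, with Lipschitz constants in place of the derivatives.

It remains to show that $T_*>0$ implies \eqref{eq:tail}. Let $J(T)<\infty$, and fix $G\in\cD_T$ with $G(0)=1$. For $\lambda\ge2$,
\[
\frac1{k_T(\lambda)}\le\int|G(x-\lambda)|^2f(x)\,dx\le C\bigl(f(\lambda/2)+\lambda^{-2}\bigr).
\]
Here we used $f(x)\le(2+|x-\lambda|)^pf(\lambda/2)$ for $x\ge\lambda/2$, and $|G(x-\lambda)|^2\le C\lambda^{-2}(1+x^2)^{-1}$ for $x<\lambda/2$. Thus $f_1(\lambda)=f(\lambda)+\lambda^{-2}$ satisfies \eqref{eq:tail}. Since $f_1\le2^pf_1(\lambda)$ on $[\lambda,2\lambda]$, this forces $\lambda f_1(\lambda)\to\infty$. So $f_1\le2f$ at infinity, and $f$ satisfies \eqref{eq:tail}.
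\end{proof}

\subsection{Examples}

\begin{example}
Let $B$ be a nonzero linear combination of independent fractional Brownian motions with arbitrary indices $H_j\in(0,1)$. Then $f=\sum_jc_j|\lambda|^{1-2H_j}$, and Corollary~\ref{cor:spectral}(ii) applies with $p=1$. So \eqref{eq:main} has an $L_2$-solution for every $T$, without the restriction $H_1\le\frac34$.

The same corollary, with $p=0$, decides the question for all locally integrable, completely monotone kernels vanishing at infinity, since their spectral densities decrease. For instance, if $f(\lambda)\sim\lambda^{-1}(\log\lambda)^q$, then the equation is solvable for all $T$ exactly when $q>1$.
\end{example}

\begin{example}
The critical horizon can be finite and positive. Take the locally integrable kernel
\[
K(t)=e^{-|t|}+2\sum_{n\ge1}\frac{\cos2\pi nt}{\sqrt n},\qquad \mu=\frac{d\lambda}{\pi(1+\lambda^2)}+\sum_{n\ne0}\frac{\delta_{2\pi n}}{\sqrt{|n|}} .
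\]
The first term of $\mu$ makes $I(T)$ finite, so the likelihood exists for all $T$.

If $T<1$, every step function on $[0,T]$ extends to a $1$-periodic step function with mean zero. Hence $|\Phi(s)|\le C\sum_{n\ne0}|\hat\varphi(2\pi n)|/|n|\le C'\|\hat\varphi\|$. If $T>1$, take $G\in\cD_{T-1}$ with $G(0)=1$. The test function $x\mapsto\sin(x/2)G(x-\lambda)$ gives $k_T(\lambda)\ge c(1+\lambda^2)\sin^2(\lambda/2)$, so $J(T)=\infty$. Thus $T_*=1$.
\end{example}

\begin{example}
Exceptional horizons occur. Let $B^H$ be a fractional Brownian motion with $0.95\le H<1$, and add an echo:
\[
B_t=B^H_t-\tfrac12\bigl(B^H_{t-1}-B^H_{-1}\bigr).
\]
The spectral density is proportional to $(\frac54-\cos\lambda)|\lambda|^{1-2H}$, so $T_*=\infty$. We show that there is no $L_2$-solution for $T=1$.

Put $\gamma=H-\frac12$ and $K_0(t)=|t|^{2\gamma-1}$. Let $\Gamma_0$ and $\Gamma_1$ be the convolution operators on $L_2[0,1]$ with kernels $K_0(t)$ and $K_0(t-1)+K_0(t+1)$. Up to a positive factor, \eqref{eq:main} reads $\Gamma_0h-\frac25\Gamma_1h=1$. The function $h_0(x)=\pi^{-1}\sin(\pi\gamma)(x(1-x))^{-\gamma}$ satisfies $\Gamma_0h_0=1$. The prediction formula of \citet{GN96} states that for $t\in(0,1)$ and $y\notin[0,1]$,
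\[
K_0(t-y)=\int_0^1K_0(t-x)P(x,y)\,dx,\qquad P(x,y)=h_0(x)\,\frac{(y(y-1))^\gamma}{|x-y|}.
\]
Hence $\Gamma_1=\Gamma_0Q$, where $Q$ has the positive kernel $P(x,y+1)+P(x,y-1)$. For $x,y\in(0,1)$ we have $P(x,-y)\le C(y/x)^\gamma/(x+y)+C(1-x)^{-\gamma}$, and symmetrically at the other end. Since $\gamma<\frac12$, Schur's test for homogeneous kernels shows that $Q$ is bounded on $L_2[0,1]$.

Suppose that a solution $h$ exists. We may take it real and symmetric about $\frac12$. Since $\Gamma_0$ is injective, $h=h_0+\frac25Qh$. Its negative part therefore satisfies $h_-\le\frac25Qh_-$, and
\[
\int h_-\Gamma_0h_-\le\frac25\int h_-\Gamma_1h_-\le\frac45\int h_-\Gamma_0h_- ,
\]
where the last step uses $2\cos\lambda\le2$ in the spectral domain. So $h_-=0$ and $h\ge h_0$.

For $0<x<y<1$ we have $\frac25P(x,-y)\ge\beta x^{-\gamma}y^{\gamma-1}$, where $\beta=\sin(\pi\gamma)/(5\pi)$. By the symmetry of $h$,
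\[
h(x)\ge\beta x^{-\gamma}\Psi(x),\qquad\Psi(x)=\int_x^1y^{\gamma-1}h(y)\,dy .
\]
Thus $x^\beta\Psi(x)$ is nonincreasing, and $h(x)\ge cx^{-\gamma-\beta}$ near zero with $c>0$. As $\gamma\ge0.45$ and $\beta>0.06$, this contradicts $h\in L_2[0,1]$.
\end{example}

\section{Estimation by discrete observations}\label{sec:discr}

Now let $X$ be observed only at the points $k\Delta$, $k=0,\dots,N$, where $\Delta=T/N$. Then $\var\hat\theta^{(N)}=1/I^{(N)}$ with $I^{(N)}=z^\top(\Gamma^{(N)})^{-1}z$, where $\Gamma^{(N)}$ is the covariance matrix of the increments and $z=(\Delta,\dots,\Delta)^\top$ \citep{MRS17}. We fix $T$ and let $N\to\infty$.

\begin{assumption}\label{as:hurst}
Outside a bounded interval, $\mu$ has a density $f$ such that $f(\lambda)\sim c|\lambda|^{1-2H}$ as $|\lambda|\to\infty$, for some $H\in(0,1)$ and $c>0$.
\end{assumption}

No smoothness of $f$ is required. Multiplying $B$ by a constant, we take $c=1/(2\pi)$. Define
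\begin{equation}\label{eq:cH}
f_H(\lambda)=\sum_{j\in\mathbb Z}\frac{4\sin^2(\lambda/2)}{|\lambda+2\pi j|^{1+2H}},\qquad
c_H=\frac1\pi\int_\R\log\frac{f_H(\lambda)}{|\lambda|^{1-2H}}\,\frac{d\lambda}{\lambda^2}.
\end{equation}
Up to a constant factor, $f_H$ is the spectral density of fractional Gaussian noise. The integral converges absolutely, since the logarithm is $O(\lambda^2+|\lambda|^{1+2H})$ at zero.

\subsection{The fractional norm and the behaviour of the weight at the endpoints}

Let $\cE$ be the completion of $C_c^\infty(\R)$ in the norm
\[
\|u\|_0^2=\frac1{2\pi}\int|\hat u|^2|\lambda|^{1-2H}d\lambda .
\]
It is a space of tempered distributions. We write $\dist_0$ for its distance and $\cE(a,b)$ for the closure of $C_c^\infty(a,b)$. We also use the weaker norm
\[
[u]^2=\frac1{2\pi}\int|\hat u|^2|\lambda|^{1-2H}\min\bigl(1,|\lambda|^{1+H}\bigr)\,d\lambda .
\]
The map $U$ given by $\widehat{Uu}=(-i\lambda)^{1/2-H}\hat u$ is unitary from $\cE$ onto $L_2(\R)$ and commutes with translations. It is the time-reversed Mandelbrot--Van Ness isometry. Since $(-iz)^{1/2-H}$ is outer in the upper half-plane, the Beurling--Lax theorem shows that $U$ maps $\cE(a,\infty)$ onto $L_2(a,\infty)$.

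Let $\cV\subset\cE$ be the closed span of the indicators $\ind_{[k,k+1)}$, $k=0,1,\dots$. For $y>0$ define $v_y\in\cE(0,\infty)$ by $Uv_y(t)=e^{-yt}\ind_{t>0}$.

\begin{lemma}\label{lem:const}
$\dist_0^2(v_y,\cV)\to c_H/2$ as $y\to0$. Moreover, $c_{1/2}=0$, and $c_H>0$ for $H\ne\frac12$.
\end{lemma}

\begin{proof}
Let $\psi=U\ind_{[0,1)}$. The $2\pi$-periodization of $|\hat\psi|^2$ is $f_H$. Let $O$ be an outer function in the unit disc with $|O(e^{i\lambda})|^2=f_H(\lambda)$, and put $\hat q(z)=\hat\psi(z)/O(e^{iz})$. The integer shifts of $q$ are orthonormal. By Beurling's theorem, the shifts $\tau_kq$, $k\ge0$, form a basis of $U\cV$. The inner product of $\tau_kq$ with $Uv_y$ is $e^{-ky}\hat q(iy)$, so
\[
\dist_0^2(v_y,\cV)=\frac1{2y}-\frac{|\hat q(iy)|^2}{1-e^{-2y}} .
\]
We have $|\hat\psi(iy)|^2=y^{1-2H}(1-e^{-y})^2/y^2$. Writing $\log y^{1-2H}$ and $\log|O(e^{-y})|^2$ as Poisson integrals over $\R$, we obtain
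\[
\dist_0^2(v_y,\cV)=\frac1{2y}-\frac{\tanh(y/2)}{y^2}\exp\Bigl\{-\frac y\pi\int_\R\log\frac{f_H(\lambda)}{|\lambda|^{1-2H}}\,\frac{d\lambda}{\lambda^2+y^2}\Bigr\}\to\frac{c_H}2 .
\]

Since $f_{1/2}=1$, we have $c_{1/2}=0$. Every element of $U\cV$ has a transform equal to a periodic function times $\hat\psi$. For $\lambda\in(1,2)$, its modulus at $\lambda+2\pi$ is therefore $(\lambda/(\lambda+2\pi))^{1/2+H}$ times its modulus at $\lambda$. The transform of $Uv_y$ tends to $i/\lambda$ uniformly on $\lambda\ge1$, and for this limit the factor is $\lambda/(\lambda+2\pi)$. If $H\ne\frac12$, the distance thus stays away from zero.
\end{proof}

The next lemma is a local version of a standard quasi-interpolation estimate; cf.\ \citet{BDR94}.

\begin{lemma}\label{lem:quasi}
For every $b>0$ and $u\in\cE(0,b)$ there is a step function $\Pi u$ with jumps at the integers and support in $[1,b+4]$ such that $\|u-\Pi u\|_0\le C[u]$. The constant depends only on $H$.
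\end{lemma}

\begin{proof}
Let $\rho=\ind_{[0,1]}*\rho_0$, where $\rho_0\in C_c^\infty(1,2)$ has integral one. Put $\Pi u=\sum_k(u*\rho)(k)\ind_{[k,k+1)}$. By Poisson summation,
\[
\widehat{\Pi u}(\lambda)=\frac{e^{i\lambda}-1}{i\lambda}\sum_j(\hat u\hat\rho)(\lambda+2\pi j).
\]
Apply this linear formula separately to the parts of $\hat u$ inside and outside $[-\pi,\pi]$. We have $\hat\rho(\lambda)(e^{i\lambda}-1)/(i\lambda)=1+O(\lambda)$, and the terms with $j\ne0$ in $f_H$ sum to $O(\lambda^2)$ on $[-\pi,\pi]$. So the squared error for the inner part is at most
\[
C\int_{-\pi}^\pi|\hat u|^2\bigl(|\lambda|^{3-2H}+\lambda^2\bigr)\,d\lambda\le C'[u]^2 .
\]
The outer part has norm at most $[u]$, and the squared norm of its image is
\[
\frac1{2\pi}\int_{-\pi}^\pi f_H(\lambda)\Bigl|\sum_{j\ne0}(\hat u\hat\rho)(\lambda+2\pi j)\Bigr|^2d\lambda .
\]
Here $|\hat\rho(\lambda+2\pi j)|\le C|\lambda|j^{-2}$ and $\lambda^2f_H(\lambda)$ is bounded. The Cauchy--Schwarz inequality bounds the integral by $C[u]^2$.
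\end{proof}

By Corollary~\ref{cor:spectral}(i) and Lemma~\ref{lem:compact}, on each bounded interval the norm $\|\hat u\|$ of the noise is equivalent to $\|u\|_0$, and the inner products differ by a compact form. Let $h\in\cE(0,T)$ be the distribution with transform $e^{izT/2}\eta_T(z)$. It satisfies $h=h(T-\cdot)$. Fix a real $\chi\in C_c^\infty(-T,2T/3)$ with $\chi(t)+\chi(T-t)=1$ on $[0,T]$, and put $Z=U(\chi h)$.

\begin{lemma}\label{lem:edge}
We have $\chi h\in\cE(0,2T/3)$, so that $Z\in L_2(0,\infty)$. If $I$ is differentiable at $T$, then
\[
\int_\R|Z-\tau_\eps Z|^2dt\le C\eps\quad(\eps>0),\qquad \int_\eps^\infty|Z-\tau_\eps Z|^2dt=o(\eps)\quad(\eps\to0).
\]
\end{lemma}

\begin{proof}
Let $M_\chi$ denote multiplication by $\chi$. After conjugation by $u\mapsto|\lambda|^{1/2-H}\hat u$, it becomes the self-adjoint operator of convolution with $\hat\chi/2\pi$ plus the integral operator with kernel
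\[
\frac1{2\pi}\,\hat\chi(\lambda-x)\bigl(|\lambda/x|^{1/2-H}-1\bigr).
\]
The integral in $\lambda$ of the squared modulus of this kernel is $O(1+|x|^{2H-1})$ for $|x|\le1$ and $O(x^{-2})$ for $|x|>1$. So the kernel is square integrable. It follows that $M_\chi$ is bounded on $\cE$, with norm controlled by a Schwartz seminorm of $\chi$, and that $M_\chi-M_\chi^*$ is compact. In particular, $\chi h\in\cE(0,2T/3)$.

Put $\xi_\eps=\eps^{-1/2}(h-\tau_\eps h)$. By Lemma~\ref{lem:shift}, $\xi_\eps$ is bounded in $\cE$ as $\eps\to0$. It tends weakly to zero, since its inner product with a fixed smooth test function is $O(\sqrt\eps)$. Also,
\[
\chi h-\tau_\eps(\chi h)=\sqrt\eps\,\chi\xi_\eps+(\chi-\tau_\eps\chi)\tau_\eps h ,
\]
and the last term has norm $O(\eps)$. This gives the first estimate for small $\eps$, and it is trivial for the remaining $\eps$.

By Lemma~\ref{lem:shift} again, $\xi_\eps$ is orthogonal to $\cE(\eps,T)$ in the inner product of the noise. As the two inner products differ by a compact form, $\langle\xi_\eps,v\rangle_0\to0$ uniformly over unit vectors $v\in\cE(\eps,T)$. If $v$ is a unit vector in $\cE(\eps,\infty)$, then $\chi v\in\cE(\eps,T)$, and
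\[
\langle\chi\xi_\eps,v\rangle_0=\langle\xi_\eps,\chi v\rangle_0+\langle(M_\chi-M_\chi^*)\xi_\eps,v\rangle_0\to0
\]
uniformly in $v$. Since $U$ maps $\cE(\eps,\infty)$ onto $L_2(\eps,\infty)$, the second estimate follows.
\end{proof}

\subsection{Comparison of the two estimators}

\begin{theorem}\label{th:sampling}
Let Assumptions~\ref{as:atom} and~\ref{as:hurst} hold, and let $I$ be differentiable at $T$, as it is for almost every $T$. Then, with $c_H$ given by \eqref{eq:cH},
\[
I(T)-I^{(N)}=c_H\,I'(T)\,\Delta+o(\Delta),\qquad N\to\infty .
\]
Equivalently, $\var\hat\theta^{(N)}=\var\hat\theta_{T-c_H\Delta}+o(\Delta)$. If $H\ne\frac12$, the loss has exact order $1/N$ for almost every $T$.
\end{theorem}

\begin{proof}
We compare the approximation of $h$ by two families of subspaces. In case (a), $L_N$ is the space of step functions on $[0,T]$ with jumps at the points $k\Delta$. In case (b), $L_N=\cE(\Delta,T-\Delta)$. In the inner product of the noise, $h$ represents the functional $u\mapsto\int u$. Its squared distance from $L_N$ in that norm is therefore $I(T)-I^{(N)}$ in case (a) and $I(T)-I(T-2\Delta)$ in case (b).

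\emph{Step 1. Change of norm and of scale.} In both cases, the distance of any fixed element of $\cE(0,T)$ from $L_N$ tends to zero. So the normalized residuals of the projections of $h$ onto $L_N$, for either inner product, tend weakly to zero. By compactness, the ratio of the two norms on these residuals tends to one. Hence the squared distances above equal $(1+o(1))\dist_0^2(h,L_N)$.

Put $u_N(t)=\Delta^{H-1/2}(\chi h)(\Delta t)$, so that $Uu_N=Z_N:=Z(\Delta\,\cdot)$. Write $\tilde u=u(N-\cdot)$. Then
\[
\dist_0^2(h,L_N)=\Delta\dist_0^2(u_N+\tilde u_N,\cL_N).
\]
In case (a), $\cL_N$ is the space of step functions on $[0,N]$ with jumps at the integers; we set $\cL=\cV$ and $d=c_H/2$. In case (b), $\cL_N=\cE(1,N-1)$; we set $\cL=\cE(1,\infty)$ and $d=1$. In both cases the spaces $\cL_N$ increase to a dense subspace of $\cL$, and $\cL_N$ is invariant under $u\mapsto\tilde u$. Moreover, $\dist_0^2(v_y,\cL)\to d$ as $y\to0$. This is Lemma~\ref{lem:const} in case (a), and in case (b) the squared distance is $\int_0^1e^{-2yt}dt$.

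\emph{Step 2. The profile at the endpoint.} By Lemma~\ref{lem:edge}, $\int_\R|Z_N-\tau_sZ_N|^2\le Cs$ for all $s$ and $N$, and $\int_s^\infty|Z_N-\tau_sZ_N|^2\to0$ for each fixed $s$. Since $Z_N$ vanishes on the negative half-line, the numbers $a_N=\int_0^1Z_N\,dt$ are bounded. For $b\ge1$,
\[
\int_0^b|Z_N-a_N|^2dt\le2\int_0^b\int_s^\infty|Z_N-\tau_sZ_N|^2\,dt\,ds\to0 .
\]
Let $Y=Z_N-a_NUv_y$ and $\omega_{N,y}(s)=\int_\R|Y-\tau_sY|^2dt$. Then $\omega_{N,y}(s)\le Cs$ uniformly in $N$ and $y$. Splitting the integral at $t=s$, we get for each fixed $s$
\[
\limsup_{N\to\infty}\omega_{N,y}(s)\le C\Bigl(\int_0^s(1-e^{-yt})^2dt+\frac{(1-e^{-ys})^2}{2y}\Bigr)\to0,\qquad y\to0 .
\]
Since $\int_0^\infty|1-e^{is\lambda}|^2(1+s)^{-2-H}ds\ge c\min(1,|\lambda|^{1+H})$, we have
\[
[u_N-a_Nv_y]^2\le C\int_0^\infty\omega_{N,y}(s)(1+s)^{-2-H}ds .
\]
Dominated convergence gives $\lim_{y\to0}\limsup_{N\to\infty}[u_N-a_Nv_y]=0$.

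Given $\delta>0$, choose a small $y$ and then $p\in C_c^\infty(0,\infty)$ close to $v_y$ in $\cE$, so that
\[
\bigl|\dist_0(p,\cL)-\sqrt d\,\bigr|<\delta,\qquad\limsup_{N\to\infty}[u_N-a_Np]<\delta .
\]
For large $N$ we have $u_N-a_Np\in\cE(0,2N/3)$. The approximant from Lemma~\ref{lem:quasi} then lies in $\cL_N$ in both cases. Using also its reflection, we find for large $N$
\begin{equation}\label{eq:replace}
\bigl|\dist_0(u_N+\tilde u_N,\cL_N)-|a_N|\dist_0(p+\tilde p,\cL_N)\bigr|\le C\delta .
\end{equation}

\emph{Step 3. The two endpoints contribute additively.} We claim that
\begin{equation}\label{eq:add}
\dist_0^2(p+\tilde p,\cL_N)\to2\dist_0^2(p,\cL).
\end{equation}
For fixed $u,v\in\cE$, the Riemann--Lebesgue lemma gives $\langle u,\tilde v\rangle_0\to0$. If $v$ belongs to some $\cL_{N_0}$, then $v+\tilde v\in\cL_N$ for $N\ge N_0$, and $\|p+\tilde p-v-\tilde v\|_0^2\to2\|p-v\|_0^2$. This proves the upper bound. For the lower bound, let $r$ be the component of $p$ orthogonal to $\cL$. Then $r+\tilde r$ is orthogonal to $\cL_N$, and both $\langle p+\tilde p,r+\tilde r\rangle_0$ and $\|r+\tilde r\|_0^2$ tend to $2\|r\|_0^2$. This proves \eqref{eq:add}.

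Since $\delta$ is arbitrary and $a_N$ is bounded, \eqref{eq:replace} and \eqref{eq:add} give $\dist_0^2(u_N+\tilde u_N,\cL_N)=2d|a_N|^2+o(1)$. In the two cases this reads
\[
I(T)-I^{(N)}=\Delta\bigl(c_H|a_N|^2+o(1)\bigr),\qquad I(T)-I(T-2\Delta)=\Delta\bigl(2|a_N|^2+o(1)\bigr).
\]
The second relation yields $|a_N|^2\to I'(T)$, and then the first is the required expansion. The last assertion follows from Lemmas~\ref{lem:shift} and~\ref{lem:const}.
\end{proof}

\begin{example}
For fractional Brownian motion, $I(T)$ is proportional to $T^{2-2H}$. Hence, for all $T>0$ and $H\in(0,1)$,
\[
\frac{\var\hat\theta^{(N)}}{\var\hat\theta_T}=1+\frac{(2-2H)\,c_H}{N}+o\Bigl(\frac1N\Bigr).
\]
By self-similarity the left side depends only on $N$ and $H$. So this also gives the second term in the variance of the fixed-step estimator of \citet{HNXZ11}. For a finite mixture of fractional Brownian motions, Theorem~\ref{th:sampling} applies with $H=\min_jH_j$.
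\end{example}

\end{document}
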